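\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.5in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\be}{\mathbf e}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\begin{center}
{\Large\bf Sequential Corrected Least Squares for High Dimensional Linear Models with Measurement Error or Missing Covariates: Oracle Rates without Faithfulness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

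\begin{abstract}
The two stage estimator of Kaul, Koul, Chawla and Lahiri (2016) attains the oracle rate $\sqrt{s/n}$ while correcting only $s$ of the $p$ covariates for measurement error. It requires a faithfulness condition on the marginal correlations and the exact value of the sparsity $s$. We dispense with both by calibrating covariates, for instance by remeasuring them, in a few rounds. Under a sparse eigenvalue condition with condition number $\kappa$, and with correlated errors of unknown structure, calibrating $O(\kappa s)$ covariates yields the minimax rate $\sqrt{s\log(ep/s)/n}$. It yields the oracle rate once the nonzero coefficients exceed a multiple of $\sqrt{\log(ep/s)/n}$. We prove that the orders of this budget and of this threshold are optimal, and we determine the price of limiting the number of rounds. With $R\le s-2$ rounds, a budget of order $sR$, replicates on $m$ of the $n$ units, noise level $\sigma$ and a coefficient vector of norm at most $B$, the minimax $\ell_2$ risk in the Gaussian additive model is, for large $p$, of order
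\[
\min\Big\{B,\ \sqrt{s\log(ep/s)}\Big(\frac{\sigma}{\sqrt n}+\frac{B}{\sqrt m}\Big)+B\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{R}\Big\}.
\]
In particular, without faithfulness no two stage method with such a budget is uniformly consistent.
\end{abstract}

\noindent{\bf Keywords:} High Dimension, Measurement Error, Missing Data, Replicates, Minimax Rate.

\section{Introduction}

Covariates in genomic, nutritional and economic studies are often recorded with error or not recorded at all. Least squares is then biased. Removing the bias takes side information about the errors, which is usually obtained by measuring covariates a second time, see Fuller (1987) and Carroll, Ruppert, Stefanski and Crainiceanu (2006). We call the acquisition of this information for one covariate its {\it calibration}. When only $s$ out of $p$ covariates matter, one would like to calibrate about $s$ of them.

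Most high dimensional methods take the correction for all $p$ covariates as input. This is true of Loh and Wainwright (2012), Belloni, Rosenbaum and Tsybakov (2017) and Datta and Zou (2017), whose benchmark is the rate $\sqrt{s\log p/n}$, and of the nonconvex methods with oracle properties of Loh and Wainwright (2017) and Tao, Pan and Bi (2018). For missing covariates, Wang, Wang, Balakrishnan and Singh (2019) and Risebrow and Berrett (2026) study the optimal dependence on the observation probability. Methods that select a model without the full correction matrix restrict the design instead. Chen and Caramanis (2012) assume independent covariates and independent errors. Nghiem, Hui, M\"uller and Welsh (2021) assume that each relevant covariate has a marginal covariance with the response that is bounded away from zero.

Our starting point is Theorem 5.1 and Corollary 5.1 of Kaul, Koul, Chawla and Lahiri (2016), hereafter KKCL. They retain the $a_n=O(s)$ covariates most correlated with the response and fit corrected least squares to these. The error is of order $\sqrt{\{s+(a_n-s)\log p\}/n}$, which is the oracle rate when $a_n=s$. Their result assumes the faithfulness condition
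\begin{equation}\label{faith}
\min_{j\in T}|(\Sigma_x\beta_0)_j|>\max_{j\notin T}|(\Sigma_x\beta_0)_j|+c\sqrt{\log p/n},
\end{equation}
where $\Sigma_x$ is the covariance of the design and $T$ is the support of the coefficient vector $\beta_0$. Condition (\ref{faith}) can fail with $s=2$, large coefficients and a well conditioned design.

In this paper we remove (\ref{faith}) by letting the first calibrations guide the choice of the next ones. There are three conclusions. First, $O(s)$ calibrations, made in $O(\log(n/s))$ rounds, give the minimax rate for every sparse vector and the oracle rate under a signal condition of the smallest possible order. The design is only required to have bounded sparse eigenvalues, and overstating $s$ in the budget does not worsen the rate. Second, the number of calibrations needed is of exact order $\kappa s$, where $\kappa$ is the ratio of the eigenvalue bounds. Third, stopping after $R$ rounds of $O(s)$ calibrations each, on average, adds a term of exact order $\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^R$ to the minimax risk. We know of no earlier lower bounds for the number of calibrated covariates or of rounds, and of no earlier oracle rate from $O(s)$ calibrations for general designs.

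The ingredients of our method have a history. The closest algorithmic result is that of T. Zhang (2011): orthogonal matching pursuit reaches the noise level of a sparse problem in $O(s\kappa\log\kappa)$ steps. Applied to the corrected loss, it would read one column of the correction matrix per round and give the rate $\sqrt{s\log p/n}$. We use the heavy ball iteration of Polyak (1964) and the thresholding rule of the minimax concave penalty of C.-H. Zhang (2010). Geometrically decreasing thresholds are combined with acceleration by Lin and Xiao (2015), and give oracle rates for error free designs in Ndaoud (2020). Liu and Barber (2020) showed that partial shrinkage at the threshold gives sparsity linear in $\kappa$, see also Axiotis and Sviridenko (2022). Our lower bound on rounds places the tridiagonal example of Nesterov (2004) on hidden coordinates, in the spirit of Woodworth and Srebro (2016), and masks it with the measurement error.

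Sections 2 and 3 give the models and assumptions. Section 4 presents the selection step, and Section 5 the estimator and the main theorem. Section 6 contains the lower bounds and the minimax rate. The appendix holds the proofs.

\section{Model Setup}

The responses satisfy
\begin{equation}
y_i=x_i'\beta_0+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
where the $x_i\in\mathbb R^p$ have covariance $\Sigma_x$ and are unobserved. We observe $y=(y_1,\dots,y_n)'$ and the matrix $Z$ whose rows $z_i'$ follow one of two models.

\medskip\noindent{\bf Additive noise:} Here $z_i=x_i+w_i$, and $w_i$ has an unknown covariance $\Sigma_w$. Put $\hat\gamma=n^{-1}Z'y$. We consider two forms of calibration.

\smallskip\noindent{\bf (C1)} Calibrating covariate $j$ discloses the $j$th column of $\Sigma_w$. For uncorrelated errors this is a single variance. Put $\Gamma=n^{-1}Z'Z-\Sigma_w$ and $m=n$.

\smallskip\noindent{\bf (C2)} Calibrating covariate $j$ discloses the replicates $z^*_{ij}=x_{ij}+w^*_{ij}$, $1\le i\le m$, where $m\le n$. Put
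\begin{equation}\label{rep}
\Gamma=n^{-1}Z'Z-\hat\Sigma_w,\qquad \hat\Sigma_w=\frac1m\sum_{i=1}^m z_i(z_i-z_i^*)'.
\end{equation}

\noindent{\bf Missing covariates:} Here $z_{ij}=x_{ij}w_{ij}$, with $w_{ij}\sim\mbox{Bernoulli}(1-\rho_j)$ and $\rho_j$ known.

\smallskip\noindent{\bf (C3)} With $\tilde z_{ij}=z_{ij}/(1-\rho_j)$, put $m=n$ and
\[
\hat\gamma=\frac1n\sum_{i=1}^n\tilde z_iy_i,\qquad
\Gamma=\frac1n\sum_{i=1}^n\big\{\tilde z_i\tilde z_i'-\operatorname{diag}(\rho_1\tilde z_{i1}^2,\dots,\rho_p\tilde z_{ip}^2)\big\}.
\]
In this case calibrating $j$ only means computing the $j$th column of $\Gamma$.

\medskip
The pairs $(\Gamma,\hat\gamma)$ in (C1) and (C3) are those of Loh and Wainwright (2012) and KKCL. In all three cases $E\Gamma=\Sigma_x$ and $E\hat\gamma=\Sigma_x\beta_0$. The vector $\hat\gamma$ is available from the start, and column $j$ of $\Gamma$ is available once $j$ is calibrated.

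\begin{rem}{\rm
Formula (\ref{rep}) is the classical use of a replicate as an instrument. We do not symmetrize it, so that its $j$th column involves the replicates of covariate $j$ alone. Thus the data from which a two stage method would estimate the block $(\Sigma_w)_{SS}$ also provide the full columns indexed by $S$.}
\end{rem}

\begin{Def}{\rm
A {\it $(K,R)$-procedure} chooses sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_R$ with $|S_R|\le K$. The set $S_t$ may depend on $y$, $Z$, an independent random seed and the calibrations of the covariates in $S_{t-1}$. The output may depend in addition on the calibrations of those in $S_R$.}
\end{Def}

Here $K,R\ge1$ are integers. The screening based estimator of KKCL is an $(a_n,1)$-procedure.

\section{Notation, Assumptions and Conventions}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm, $\be_j$ for the $j$th unit vector and $|A|$ for the cardinality of a set. Subvectors and submatrices are written $v_A$ and $\Gamma_{AA}$, and $\preceq$ is the positive semidefinite order. Throughout, $T$ is a set of $s\ge1$ indices containing the support of $\beta_0$, and $B>0$ is a known bound on $\|\beta_0\|$. Let
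\[
L(k)=k\log(ep/k),\qquad \cU=\{U\subseteq\{1,\dots,p\}:\ U\supseteq T,\ |U\setminus T|\le K\}.
\]
The constants $c_0,c_1,c_2$ are universal, and only $c_0$ changes from line to line. A centered random vector $x$ is sub-Gaussian with parameter $\sigma>0$ if $E\exp\{(v'x)^2/\sigma^2\}\le2$ for all unit vectors $v$.

\medskip\noindent{\bf Assumptions:} The units are i.i.d., and $x_i$ and $\varepsilon_i$ are independent and sub-Gaussian with parameters $\sigma_x$ and $\sigma_\varepsilon$.

\smallskip\noindent{\bf (A1) Additive errors:} $x_i,\varepsilon_i,w_i,w_i^*$ are mutually independent, and $w_i,w_i^*$ are sub-Gaussian with parameter $\sigma_w$. We set $\sigma_z=\sigma_x+\sigma_w$.

\smallskip\noindent{\bf (A2) Missing covariates:} The $w_{ij}$ are independent of each other and of $(x_i,\varepsilon_i)$, and $\rho_{\max}=\max_j\rho_j<1$. We set $\sigma_z=\sigma_w=\sigma_x/(1-\rho_{\max})$.

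\smallskip\noindent{\bf RSE$(K)$:} For known $\alpha>0$ and $\phi\ge2\alpha$, the eigenvalues of $(\Sigma_x)_{UU}$ lie in $[\alpha,\phi]$ for all $U\in\cU$.

\medskip
This is the restricted sparse eigenvalue condition that KKCL place on $\Sigma_x$. The normalization $\phi\ge 2\alpha$ can be arranged by enlarging $\phi$. Note that $\alpha\le\sigma_z^2$. Define
\[
\kappa=\frac\phi\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\nu=\sigma_z\Big(\frac{\sigma_\varepsilon}{\sqrt n}+\frac{\sigma_wB}{\sqrt m}\Big),\qquad
\xi=\hat\gamma-\Gamma\beta_0,\qquad \Delta=\Gamma-\Sigma_x .
\]
Our upper bounds use randomness only through the next lemma.

\begin{lem}\label{dev}
Assume (A1) in cases (C1) and (C2), and (A2) in case (C3). Let $s\le K\le p$, $u\ge0$, $m\ge10\{L(K)+u\}$ and $\lambda\ge c_1\nu\sqrt{\log(ep/s)}$. Then with probability at least $1-12e^{-u}$,
\begin{gather}
\max_{U\in\cU}\|\Delta_{UU}\|_{\op}\le c_1\sigma_z^2\sqrt{\{L(K)+u\}/m},\label{d1}\\
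\|\xi_T\|\le c_1\nu\sqrt{s+u},\qquad
\max_{|A|\le K}\Big\{\sum_{j\in A}(|\xi_j|-\lambda)_+^2\Big\}^{1/2}\le c_1\nu\sqrt{s+u}.\label{d2}
\end{gather}
\end{lem}

\section{Step 1: Model Selection}

Besides $K$ and $R$, the selection step uses a noise threshold $\lambda>0$ and a number $\tau\in(0,1/2]$, which trades calibrations against rounds. Put
\[
\omega=\frac1{\sqrt{\alpha\phi}},\qquad \mu=\frac{\tau\alpha}8,\qquad
\theta_t=B\sqrt{\frac{32\kappa}K}\;q^{(1-\tau)t},
\]
and let
\[
F(v)=\sgn(v)\min\Big\{|v|,\ \frac{(|v|-\omega\lambda)_+}{1-\omega\mu}\Big\},\qquad v\in\mathbb R .
\]

\noindent{\bf Algorithm 1:} Start from $a^{-1}=a^0=b^0=0\in\mathbb R^p$ and $S_0=\emptyset$. For $t=1,\dots,R$ do the following.
\begin{enumerate}
\item Compute
\[
v^t=a^{t-1}+\frac{2q^2}{1-q^2}(a^{t-1}-a^{t-2})+\omega(\hat\gamma-\Gamma a^{t-1}).
\]
\item Let $N_t=\{j\notin S_{t-1}:|v_j^t|>\omega\lambda+2\theta_t\}$. If $|S_{t-1}|+|N_t|>K$, stop and return $\hat\beta=b^{t-1}$. Otherwise calibrate the covariates in $N_t$ and set $S_t=S_{t-1}\cup N_t$.
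\item Set
\[
b_j^t=\begin{cases}F(v_j^t),&j\in S_{t-1},\\ F\big(v_j^t-\theta_t\sgn(v_j^t)\big),&j\in N_t,\\ 0,&j\notin S_t,\end{cases}
\qquad a^t=q^2a^{t-2}+(1-q^2)b^t .
\]
\end{enumerate}
If all $R$ rounds are completed, return $\hat\beta=b^R$. The selected model is
\[
\hat T=\{j:|\hat\beta_j|>\lambda/\alpha\}.
\]

Since $a^{t-1}$ is supported on $S_{t-1}$, the product $\Gamma a^{t-1}$ uses calibrated columns only. Hence this is a $(K,R)$-procedure. It takes $O\{pK(n+R)\}$ operations, and its first round is correlation screening. A round with $N_t=\emptyset$ asks for no data, so at most $\min(K,R)$ rounds involve any calibration.

The subtraction of $\theta_t$ on entry is what controls the budget. The iteration has an energy, which we measure in units of $\theta_t^2$. Each irrelevant covariate that enters removes at least one unit, whereas each relevant covariate adds only $O(\kappa/\tau)$ units over the whole run.

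To state the guarantee, define the sets
\[
\Pi(0)=[-\lambda,\lambda],\qquad \Pi(b)=\{\sgn(b)(\lambda-\mu|b|)_+\},\quad b\ne0,
\]
which form the subdifferential of the minimax concave penalty, and let
\[
\Lambda(\beta)=\max_{U\in\cU}\Big\{\sum_{j\in U}\operatorname{dist}^2\big((\hat\gamma-\Gamma\beta)_j,\ \Pi(\beta_j)\big)\Big\}^{1/2}.
\]

\begin{thm}\label{sel}
Suppose that RSE$(K)$ holds, that $K\ge528\kappa s/\tau$ and that
\begin{equation}\label{small}
\max_{U\in\cU}\|\Delta_{UU}\|_{\op}\le\tau^2\alpha/48 .
\end{equation}
Then for every $R$ and every $\beta$ supported in $T$ with $\|\beta\|\le B$,
\[
\|\hat\beta-\beta\|\le 8\sqrt\kappa\,Bq^{(1-\tau)R}+70\,\Lambda(\beta)/\alpha .
\]
\end{thm}

The theorem is deterministic, holds for any pair $(\Gamma,\hat\gamma)$ satisfying (\ref{small}), and does not require $\Gamma$ to be symmetric. It controls the selected model through the inequality
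\begin{equation}\label{ham}
|\hat T\setminus T|+|\{j\notin\hat T:|\beta_{0j}|\ge2\lambda/\alpha\}|\le\alpha^2\|\hat\beta-\beta_0\|^2/\lambda^2,
\end{equation}
which holds because $|\hat\beta_j-\beta_{0j}|\ge\lambda/\alpha$ for each index counted on the left.

\section{Step 2: Estimation}

Define the non-penalized estimator $\tilde\beta$ by
\begin{equation}\label{refit}
\Gamma_{\hat T\hat T}\tilde\beta_{\hat T}=\hat\gamma_{\hat T},\qquad \tilde\beta_j=0\quad\mbox{for } j\notin\hat T,
\end{equation}
with $\tilde\beta=0$ if the matrix is singular. No further calibration is needed. In cases (C1) and (C3), these are the normal equations of the post selection corrected least squares estimator of KKCL. Let
\[
T_0=\{j:\ 0<|\beta_{0j}|<8\lambda/(\tau\alpha)\}
\]
be the set of weak coefficients. The following is our main theorem.

\begin{thm}\label{main}
Assume (A1) in cases (C1) and (C2), and (A2) in case (C3). Suppose that RSE$(K)$ holds and that, for some $u\ge0$,
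\begin{equation}\label{cond}
\frac{528\kappa s}\tau\le K\le p,\qquad \lambda\ge c_1\nu\sqrt{\log(ep/s)},\qquad
m\ge\frac{c_2\sigma_z^4}{\alpha^2\tau^4}\{L(K)+u\}.
\end{equation}
Then with probability at least $1-12e^{-u}$,
\[
\|\hat\beta-\beta_0\|\le c_0\,\cE\qquad\mbox{and}\qquad\|\tilde\beta-\beta_0\|\le c_0\sqrt\kappa\,\cE,
\]
where
\[
\cE=\frac{\nu\sqrt{s+u}}\alpha+\frac1\alpha\min\Big\{\lambda\sqrt{|T_0|},\ \phi\|\beta_{0T_0}\|\Big\}+\sqrt\kappa\,Bq^{(1-\tau)R}.
\]
\end{thm}

The three terms of $\cE$ are the oracle error, the cost of weak coefficients and the cost of limiting the rounds. None of them involves $K$. We next put the result in the form of Corollary 5.1 of KKCL.

\begin{cor}\label{rates}
In the setting of Theorem \ref{main}, let $\alpha,\phi,B,\sigma_\varepsilon,\sigma_w,\sigma_z$ be fixed and let $m=n$. Take $\tau=1/2$, $\lambda=c_1\nu\sqrt{\log(ep/s)}$ and $R\ge\log(n/s)/\log(1/q)$. Take any $K$ such that $1056\kappa s\le K\le p$, $L(K)=o(n)$ and RSE$(K)$ holds. Then
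\[
\|\tilde\beta-\beta_0\|=O_P\bigg(\sqrt{\frac{s+|T_0|\log(ep/s)}n}\bigg).
\]
Hence the rate is $\sqrt{s\log(ep/s)/n}$ or better for every $\beta_0$, and it is $\sqrt{s/n}$ if all nonzero coefficients are at least $16\lambda/\alpha\asymp\sqrt{\log(ep/s)/n}$ in magnitude. The same holds for $\hat\beta$.
\end{cor}

This follows from Theorem \ref{main} because $q^{R/2}\le\sqrt{s/n}$. The threshold $\lambda$ needs $\log(ep/s)$ only up to a constant factor. One may also use $\log(ep)$ in its place, in $\lambda$ and in the conclusions.

\begin{rem}{\rm
For uncorrelated errors the corollary uses $O(s)$ error variances, which is no more than the block used by KKCL, and few replicates suffice. Indeed, keep only the diagonal of $\hat\Sigma_w$ in (\ref{rep}). The resulting $\Gamma$ differs from that of (C1) by a diagonal matrix $D$ whose entries are centered averages of $m$ sub-exponential variables. Thus $\|D\|_{\op}=o_P(1)$ when $m/\log p\to\infty$, and $E\|D\beta_0\|^2=O(1/m)$. As $\Lambda(\beta_0)$ changes by at most $\|D\beta_0\|$, Theorem \ref{sel} and (\ref{lam}) below show that $\hat\beta$ keeps the rates of Corollary \ref{rates} if in addition $m\ge n/s$.}
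\end{rem}

\begin{rem}{\rm
Our tuning uses bounds on the sparse eigenvalues, on $\|\beta_0\|$ and on the noise parameters, and the numerical constants are not optimized. Also, when (\ref{faith}) holds and $s$ is known exactly, the oracle rate of KKCL needs one round and no separate lower bound on the coefficients. Theorem \ref{main} does not supersede their result in that case.}
\end{rem}

\section{Lower Bounds and the Minimax Rate}

Fix $\sigma>0$ and $\phi\ge2\alpha>0$. Let $\cP$ be the class of additive models in which $x_i\sim N(0,\Sigma_x)$, $w_i,w_i^*\sim N(0,\Sigma_w)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent, and
\[
\alpha I\preceq\Sigma_x\preceq\phi I,\qquad 0\preceq\Sigma_w\preceq\phi I,\qquad \|\beta_0\|_0\le s,\qquad\|\beta_0\|\le B .
\]
The first result shows that the resources used by Algorithm 1 are needed at every sample size, whatever the computing power.

\begin{thm}\label{low}
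Let $n$ and $m$ be arbitrary, and let $\check\beta$ be the output of a $(K,R)$-procedure. In (i) and (ii), each calibration may disclose the information of both (C1) and (C2).

\noindent (i) {\rm Rounds.} If $R+2\le s$ and $6KR\le p$, then
\[
\sup_{\cP}P\Big(\|\check\beta-\beta_0\|\ge\tfrac12B\sqrt{1-q^2}\,q^{R+1}\Big)\ge\tfrac14 .
\]
(ii) {\rm Budget.} If $\kappa\ge8$, $p\ge2s$ and $K\le\min(\kappa s,p)/512$, then for every $R$,
\[
\sup_{\cP}P\big(\|\check\beta-\beta_0\|\ge B/4\big)\ge\tfrac17 .
\]
This remains true if $\Sigma_w$ is restricted to be diagonal.

\noindent (iii) {\rm Blocks.} Suppose that round $t$ discloses only the block $(\Sigma_w)_{S_tS_t}$. If $s\ge2$ and $2K+3\le p$, then for every $R$,
\[
\sup_{\cP}P\Big(\|\check\beta-\beta_0\|\ge\tfrac12B\sqrt{1-q^2}\,q\Big)\ge\tfrac12 .
\]
\end{thm}

Our method departs from that of KKCL by using several rounds and, for correlated errors, columns in place of a block. By (i) with $R=1$ and by (iii), each departure is necessary for uniform consistency once (\ref{faith}) is dropped. By (ii), the budget $1056\kappa s$ is optimal up to a universal constant.

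Now consider calibration by replicates, case (C2), and put
\[
\cR(K,R)=\inf_{\check\beta}\sup_{\cP}E\|\check\beta-\beta_0\|,\qquad
\Psi=\sqrt{s\log(ep/s)}\,\Big(\frac\sigma{\sqrt n}+\frac B{\sqrt m}\Big),
\]
where the infimum is over all $(K,R)$-procedures.

\begin{thm}\label{mm}
Let $R+2\le s$ and $1056\kappa s\le K\le p/(6R)$. There are $c,C>0$, depending only on $\alpha$ and $\phi$, such that for all $1\le m\le n$,
\[
c\min\{B,\ \Psi+Bq^R\}\ \le\ \cR(K,R)\ \le\ C\min\{B,\ \Psi+Bq^{R(1-528\kappa s/K)}\}.
\]
The upper bound requires only $1056\kappa s\le K\le p$. If in addition $K\ge sR$, the two bounds match:
\[
\cR(K,R)\asymp\min\{B,\ \Psi+Bq^R\}.
\]
\end{thm}

\begin{cor}
Fix $\alpha,\phi$ and let $R^*=\log(B/\Psi)/\log(1/q)$. Suppose that $R^*\to\infty$, $K/s\to\infty$, $R^*+2\le s$ and $6KR^*\le p$. Then $\cR(K,R)=O(\Psi)$ for some $R=(1+o(1))R^*$, whereas $\cR(K,R)/\Psi\to\infty$ whenever $R^*-R\to\infty$.
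\end{cor}

The corollary is immediate from Theorem \ref{mm}, since $Bq^{R^*}=\Psi$. It gives the number of rounds with its exact constant, however slowly $K/s$ grows. We do not know whether the correction $528\kappa s/K$ in the exponent has the right order when $K$ is much smaller than $sR$.

\begin{rem}{\rm
Suppose $\Psi\le B$. The proof of the lower bound $c\Psi$ allows all covariates to be calibrated, and uses vectors whose nonzero entries are at least a multiple of $\Psi/\sqrt s\asymp\nu\sqrt{\log(ep/s)}$. Hence, when $p/s\to\infty$, the oracle rate is unattainable under the signal condition of Corollary \ref{rates} with a sufficiently small constant.}
\end{rem}

\section{Appendix}

\subsection{Proofs for Section 3}

We use three standard facts from Chapters 2 and 4 of Vershynin (2018). A product of two sub-Gaussian variables has sub-exponential norm at most the product of their parameters. An average of $N$ i.i.d.\ variables of sub-exponential norm at most $a$ is within $c_0a\sqrt{t/N}$ of its mean with probability at least $1-2e^{-t}$, for $0<t\le N$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, and the norm of a linear or bilinear form is at most twice its largest absolute value on the net.

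\pf{Lemma \ref{dev}}
Fix unit vectors $v,\bar v$. In case (C2),
\[
v'\xi=\frac1n\sum_{i\le n}(v'z_i)(\varepsilon_i-w_i'\beta_0)+\frac1m\sum_{i\le m}(v'z_i)(w_i-w_i^*)'\beta_0 .
\]
In case (C1) the second average is replaced by its mean. In both cases $v'\Delta\bar v$ is a sum of at most two centered averages of products, of sub-exponential norm at most $c_0\sigma_z^2$. In case (C3), conditioning on $w_i$ shows that $\tilde z_i$ is sub-Gaussian with parameter $\sigma_z$. Since $\sum_j|v_j\bar v_j|\le1$, the variable $(v'\tilde z_i)(\bar v'\tilde z_i)-\sum_j\rho_jv_j\bar v_j\tilde z_{ij}^2$ has sub-exponential norm at most $2\sigma_z^2$. That of $(v'\tilde z_i)y_i$ is at most $\sigma_z(\sigma_\varepsilon+\sigma_xB)$. As $E\xi=0$, we get in all cases, for $0<t\le m$,
\begin{equation}\label{bern}
P\big(|v'\xi|>c_0\nu\sqrt t\big)\le4e^{-t},\qquad
P\big(|v'\Delta\bar v|>c_0\sigma_z^2\sqrt{t/m}\big)\le4e^{-t}.
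\end{equation}

There are at most $e^{L(k)}$ sets of size $k$, and $L(k)\ge k$. Each $U\in\cU$ lies in a set $T\cup A$ with $|A|=K$, which has at most $2K$ elements. A union bound over these sets and over $81^{2K}$ pairs of net points, with $t=10L(K)+u$, gives (\ref{d1}) outside an event of probability $4e^{-u}$. The choice $t=3s+u$ does the same for the bound on $\|\xi_T\|$. Finally, use $t=5L(k)+u$ for the sets of size $k$. Outside an event of probability $\sum_{k\ge1}4e^{-u-k}\le4e^{-u}$,
\[
\|\xi_A\|^2\le c_1^2\nu^2\{L(|A|)+u\}\qquad\mbox{whenever }1\le|A|\le K .
\]
For the last bound in (\ref{d2}) we may assume that $|\xi_j|>\lambda$ for all $j\in A$ and that $k=|A|\ge1$. Then
\[
\sum_{j\in A}(|\xi_j|-\lambda)^2\le\|\xi_A\|^2-k\lambda^2\le c_1^2\nu^2\{k\log(s/k)+u\}\le c_1^2\nu^2(s+u).
\]
\eop

\subsection{Proofs for Section 4}

Fix $\beta$ as in Theorem \ref{sel} and write $\Lambda=\Lambda(\beta)$. By a {\it run of length $t$} we mean $t$ rounds of Algorithm 1 in which the stopping rule is ignored, indices outside $T$ may be discarded from the sets $N_i$, and $|S_t\setminus T|\le K$.

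\begin{lem}\label{run}
Under the conditions of Theorem \ref{sel}, every run of length $t\ge0$ satisfies
\[
|S_t\setminus T|\le\frac K4+\frac{32\Lambda^2}{\alpha^2\theta_t^2},\qquad
\|b^t-\beta\|^2\le2K\theta_t^2+\frac{256\Lambda^2}{\alpha^2}.
\]
\end{lem}

\pf{Lemma \ref{run}}
The case $t=0$ is trivial, so let $t\ge1$. Put $\bar q=1-q^2$, $r=q^{1-\tau}$, $\varrho=q^2/r^2=q^{2\tau}$ and $\eta=\tau/\sqrt\kappa\le1/2$. Then
\begin{equation}\label{elem}
r>\tfrac16,\qquad\frac1{1-r}\le2\sqrt\kappa,\qquad1-\varrho\ge\tau\bar q\ge\eta,\qquad(1+\eta)q^2\le(1-\eta)r^2 .
\end{equation}
The first holds because $r\ge q$ and $\kappa\ge2$. The second follows from $r\le\sqrt q\le(1+q)/2$ and $1-q\ge\kappa^{-1/2}$. The third follows from the concavity of $x^\tau$ and $\bar q\ge1-q$. For the fourth, $\log(1/q)\ge2/\sqrt\kappa$ gives $1/\varrho\ge1+4\eta\ge(1+\eta)/(1-\eta)$.

\smallskip\noindent{\it The energy.}
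Let $g^i=a^i-\beta$, $h^i=b^i-\beta$, $\zeta=\hat\gamma-\Gamma\beta$ and $M=(1+q^2)I-\bar q\omega\Sigma_x$. All $g^i$ and $h^i$ are supported in $U=T\cup S_t\in\cU$. Since $\bar q\omega\alpha=(1-q)^2$ and $\bar q\omega\phi=(1+q)^2$, we have $\|M_{UU}\|_{\op}\le2q$. Items 3 and 1 of the algorithm read
\[
\bar qh^i=g^i-q^2g^{i-2},\qquad
\bar q(v^i-\beta)=Mg^{i-1}-2q^2g^{i-2}+\bar q\omega(\zeta-\Delta g^{i-1}).
\]
Subtracting,
\[
g^i+q^2g^{i-2}-Mg^{i-1}=\bar q\,\{b^i-v^i+\omega(\zeta-\Delta g^{i-1})\}.
\]
Define
\[
V_i=\bar q^{\,-2}\big\{\|g^i\|^2-\langle g^i,Mg^{i-1}\rangle+q^2\|g^{i-1}\|^2\big\}\ge0 .
\]
As $M$ is symmetric, $\bar q^2(V_i-q^2V_{i-1})=\langle g^i-q^2g^{i-2},\,g^i+q^2g^{i-2}-Mg^{i-1}\rangle$. Therefore
\begin{equation}\label{minus}
V_i-q^2V_{i-1}=\langle h^i,\ b^i-v^i+\omega\zeta-\omega\Delta g^{i-1}\rangle .
\end{equation}
Also $\langle g^i+q^2g^{i-2},Mg^{i-1}\rangle\le\frac12\|g^i+q^2g^{i-2}\|^2+2q^2\|g^{i-1}\|^2$, so that
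\begin{equation}\label{plus}
V_i+q^2V_{i-1}\ge\bar q^{\,-2}\Big\{\|g^i\|^2+q^4\|g^{i-2}\|^2-\tfrac12\|g^i+q^2g^{i-2}\|^2\Big\}=\tfrac12\|h^i\|^2 .
\end{equation}
Since $g^0=g^{-1}=-\beta$, we have $V_0=\bar q^{\,-1}\omega\,\beta'\Sigma_x\beta\le B^2/(1-q)^2\le\kappa B^2$.

\smallskip\noindent{\it One round.}
The function $F$ satisfies $v-F(v)\in\omega\Pi(F(v))$. We can thus write $v^i-b^i=\omega\chi^i+f^i$ with $\chi_j^i\in\Pi(b_j^i)$ for all $j$, where
\begin{itemize}
\item $f_j^i=0$ for $j\in S_{i-1}$;
\item $f_j^i=\theta_i\sgn(b_j^i)$ and $|b_j^i|>\theta_i$ for $j\in N_i$;
\item $|f_j^i|\le2\theta_i$ and $h_j^i=-\beta_j$ for $j\in T\setminus S_i$.
\end{itemize}
For all other $j$ we have $h_j^i=0$. Hence
\begin{equation}\label{fric}
-\langle h^i,f^i\rangle\le-\theta_i^2|N_i\setminus T|+\theta_i\sum_{j\in N_i\cap T}|h_j^i|+2\theta_i\sum_{j\in T\setminus S_i}|\beta_j| .
\end{equation}
Let $\bar\chi_j$ be the point of $\Pi(\beta_j)$ nearest to $\zeta_j$. The set valued map $b\mapsto\Pi(b)+\mu b$ is nondecreasing, so $\langle h^i,\chi^i-\bar\chi\rangle\ge-\mu\|h^i\|^2$. Because $\omega\mu=\eta/8$,
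\begin{equation}\label{noise}
\omega\langle h^i,\zeta-\chi^i\rangle\le\omega\Lambda\|h^i\|+\tfrac\eta8\|h^i\|^2 .
\end{equation}

Put $\bar V_i=V_i/\theta_i^2$, $H_i=\|h^i\|/\theta_i$ and $G_i=\|g^i\|/\theta_i$, with $\theta_i=\theta_0r^i$ for $i\ge-1$. By (\ref{small}) and $r>1/6$, we have $\omega|\langle h^i,\Delta g^{i-1}\rangle|\le(\tau\eta/8)\theta_i^2H_iG_{i-1}$. Subtract $\eta$ times (\ref{plus}) from (\ref{minus}), use the last inequality of (\ref{elem}) together with (\ref{fric}) and (\ref{noise}), and divide by $\theta_i^2$. This gives
\begin{equation}\label{step}
(1-\eta)(\bar V_i-\bar V_{i-1})+|N_i\setminus T|\le\frac{\omega\Lambda}{\theta_i}H_i+(I)_i+(II)_i,
\end{equation}
where
\[
(I)_i=\sum_{j\in N_i\cap T}\frac{|h_j^i|}{\theta_i}+2\sum_{j\in T\setminus S_i}\frac{|\beta_j|}{\theta_i}-\frac\eta4H_i^2,\qquad
(II)_i=\frac\eta8\big(\tau H_iG_{i-1}-H_i^2\big).
\]

\noindent{\it Summing over rounds.}
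Fix $k\le t$. We bound $\sum_{i=1}^k(I)_i$ one coordinate at a time. An index $j\in T$ enters at most once, and then contributes at most $\max_x(x-\eta x^2/4)=1/\eta$. In each round $i$ with $j\notin S_i$ it contributes $2x-\eta x^2/4$, where $x=|\beta_j|/\theta_i$. This is positive only if $x<8/\eta$, and $x$ grows by the factor $1/r$ per round. These rounds therefore contribute at most $16/\{\eta(1-r)\}\le32\kappa/\tau$ in total. Thus
\[
\sum_{i=1}^k(I)_i\le33\kappa s/\tau\le K/16 .
\]

Next, $G_i\le\varrho G_{i-2}+\bar qH_i\le\varrho G_{i-2}+(1-\varrho)H_i/\tau$. By convexity, $G_i^2\le\varrho G_{i-2}^2+(1-\varrho)H_i^2/\tau^2$. Summing this and using $G_{-1}\le G_0$ and $1-\varrho\ge\eta$, we find
\[
\sum_{i=0}^kG_i^2\le\frac{2G_0^2}\eta+\frac1{\tau^2}\sum_{i=1}^kH_i^2 .
\]
Since $\tau H_iG_{i-1}\le(H_i^2+\tau^2G_{i-1}^2)/2$, it follows that $\sum_{i=1}^k(II)_i\le\tau^2G_0^2/8\le K/32$. Also $\bar V_0\le\kappa B^2/\theta_0^2=K/32$.

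Finally let $V^*=\max_{0\le i\le t}\bar V_i$ and $Q=\Lambda^2/(\alpha\theta_t)^2$. By (\ref{plus}) and $q\le r$, we have $H_i^2\le4V^*$ for $1\le i\le t$. As $\sum_{i=1}^t\theta_i^{-1}\le2\sqrt\kappa/\theta_t$ and $\omega\sqrt\kappa=1/\alpha$,
\[
\sum_{i=1}^t\frac{\omega\Lambda}{\theta_i}H_i\le4\sqrt{V^*Q}\le\frac{V^*}4+16Q .
\]
Summing (\ref{step}) now yields
\[
\tfrac12\bar V_k+|S_k\setminus T|\le\frac K8+\frac{V^*}4+16Q,\qquad0\le k\le t .
\]
Maximizing over $k$ gives $V^*\le K/2+64Q$. Consequently $|S_t\setminus T|\le K/4+32Q$ and $\|h^t\|^2\le4V^*\theta_t^2\le(2K+256Q)\theta_t^2$.\eop

\pf{Theorem \ref{sel}}
If the algorithm completes all rounds, apply Lemma \ref{run} with $t=R$ and note that $2K\theta_R^2=64\kappa B^2q^{2(1-\tau)R}$.

Suppose instead that it stops in round $t$, so that $|S_{t-1}|\le K<|S_{t-1}\cup N_t|$. For the analysis only, complete round $t$ after discarding from $N_t\setminus T$ as few indices as are needed to have $|S_t\setminus T|\le K$. This produces a run of length $t$ with $|S_t\setminus T|\ge K-s\ge3K/4$. The first bound of Lemma \ref{run} forces $K\theta_t^2\le64\Lambda^2/\alpha^2$. The second bound, applied at length $t-1$ with $\theta_{t-1}\le6\theta_t$, then gives
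\[
\|\hat\beta-\beta\|^2\le72K\theta_t^2+256\Lambda^2/\alpha^2\le4864\Lambda^2/\alpha^2\le(70\Lambda/\alpha)^2 .
\]
\eop

\subsection{Proofs for Section 5}

\pf{Theorem \ref{main}}
For $c_2$ large enough, (\ref{cond}) implies the hypotheses of Lemma \ref{dev}, and (\ref{d1}) implies (\ref{small}). We work on the event of that lemma.

We have $0\in\Pi(\beta_{0j})$ for $j\in T\setminus T_0$, $\Pi(\beta_{0j})\subseteq[-\lambda,\lambda]$ for $j\in T_0$, and $\Pi(\beta_{0j})=[-\lambda,\lambda]$ for $j\notin T$. By (\ref{d2}),
\begin{equation}\label{lam}
\Lambda(\beta_0)\le2c_1\nu\sqrt{s+u}+\lambda\sqrt{|T_0|}.
\end{equation}
Let $\beta^\circ$ be $\beta_0$ with its coordinates in $T_0$ set to zero. Then $0\in\Pi(\beta_j^\circ)$ for all $j$, and $\hat\gamma-\Gamma\beta^\circ=\xi+\Gamma(\beta_0-\beta^\circ)$. Since $\|\Gamma_{UU}\|_{\op}\le2\phi$ for $U\in\cU$,
\[
\Lambda(\beta^\circ)\le2c_1\nu\sqrt{s+u}+2\phi\|\beta_{0T_0}\| .
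\]
Apply Theorem \ref{sel} to both $\beta_0$ and $\beta^\circ$, and use $\|\beta^\circ-\beta_0\|=\|\beta_{0T_0}\|$. This proves $\|h\|\le c_0\cE$ for $h=\hat\beta-\beta_0$.

We turn to $\tilde\beta$ and write $A=\hat T$, so that $|A|\le K$. If $j\notin A$, then $|\beta_{0j}|\le|h_j|+\lambda/\alpha$. If moreover $j\notin T_0$, then $\beta_{0j}=0$ or $|\beta_{0j}|\ge16\lambda/\alpha$, and so $|\beta_{0j}|\le2|h_j|$. Hence
\[
\|\beta_{0A^c}\|\le2\|h\|+\min\big\{\lambda\sqrt{|T_0|}/\alpha,\ \|\beta_{0T_0}\|\big\}\le c_0\cE .
\]
By (\ref{d2}) and (\ref{ham}),
\[
\|\xi_A\|\le2c_1\nu\sqrt{s+u}+\lambda\sqrt{|A\setminus T|}\le2c_1\nu\sqrt{s+u}+\alpha\|h\|\le c_0\alpha\cE .
\]
Let $\bar\beta$ minimize $(b-\beta_0)'\Sigma_x(b-\beta_0)$ over the vectors $b$ supported in $A$, and let $g=\beta_0-\bar\beta$. Then $(\Sigma_xg)_A=0$, and $\|g\|\le\sqrt\kappa\|\beta_{0A^c}\|$ by RSE$(K)$. We have $v'\Gamma_{AA}v\ge\alpha\|v\|^2/2$ for all $v$, so $\Gamma_{AA}$ is invertible and $\|\Gamma_{AA}^{-1}\|_{\op}\le2/\alpha$. By (\ref{refit}),
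\[
\Gamma_{AA}(\tilde\beta-\bar\beta)_A=\xi_A+(\Gamma g)_A=\xi_A+(\Delta g)_A .
\]
Therefore $\|\tilde\beta-\beta_0\|\le2\|\xi_A\|/\alpha+2\|g\|\le c_0\sqrt\kappa\,\cE$.\eop

\subsection{Proofs for Section 6}

\begin{lem}\label{couple}
Consider two Gaussian additive models, not necessarily in $\cP$, in which $w_i^*$ has the law of $w_i$. Suppose that they share $\Sigma_x+\Sigma_w$, $\Sigma_x\beta_0$ and $\operatorname{Var}(y_1)$, and that their matrices $\Sigma_x$ differ only within a block $J\times J$. Then they can be coupled so that a given procedure chooses the same sets $S_t$ in both, up to and including the first set that meets $J$, and has the same output if no set meets $J$.
\end{lem}

\pf{Lemma \ref{couple}}
We have $\operatorname{Cov}(z_i)=\operatorname{Cov}(z_i^*)=\Sigma_x+\Sigma_w$, $\operatorname{Cov}(z_i,y_i)=\operatorname{Cov}(z_i^*,y_i)=\Sigma_x\beta_0$ and $\operatorname{Cov}(z_i,z_{ij}^*)=\Sigma_x\be_j$. For $j\notin J$, the columns $\Sigma_x\be_j$ and $\Sigma_w\be_j$ agree in the two models. Hence the seed, $y$, $Z$ and the calibrations of all $j\notin J$ have the same joint law. Take these to be identical in the two models and use induction on $t$.\eop

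\medskip
In what follows $d=(\phi+\alpha)/2$ and $d_1=(\phi-\alpha)/4$, so that $d/d_1=q+1/q$.

\pf{Theorem \ref{low}}
{\it Part (i).} Let $b=B\sqrt{1-q^2}$. For distinct indices $j_1,\dots,j_t$ with $t\le s$, define a model $P_t$ by
\[
\Sigma_x=dI-d_1\sum_{k=1}^{t-1}\big(\be_{j_k}\be_{j_{k+1}}'+\be_{j_{k+1}}\be_{j_k}'\big)-d_1q\,\be_{j_t}\be_{j_t}',\qquad
\beta_0=b\sum_{k=1}^tq^{k-1}\be_{j_k},
\]
and $\Sigma_w=2dI-\Sigma_x$. By Gershgorin's theorem both covariance matrices have their spectrum in $[\alpha,\phi]$, so $P_t\in\cP$. The identity $dq=d_1(1+q^2)$ gives
\[
\Sigma_x\beta_0=b(d-d_1q)\be_{j_1},\qquad\operatorname{Var}(y_1)=b^2(d-d_1q)+\sigma^2,
\]
for every $t$. Thus Lemma \ref{couple} applies to $P_t$ and $P_{t+1}$ with $J=\{j_t,j_{t+1}\}$.

Take $j_1=1$. Given $j_1,\dots,j_t$ with $t\le R+1$, the constraint $|S_R|\le K$ lets us choose a new index $j_{t+1}$ with $P_t(j_{t+1}\in S_R)\le K/(p-t)$. Put $\delta_t=P_t(j_t\in S_{t-1})$, so that $\delta_1=0$. Let $t\le R$, and suppose that $j_t\notin S_{t-1}$ and $j_{t+1}\notin S_R$ under $P_t$. Then $S_{t-1}$ misses $J$, so the coupled run under $P_{t+1}$ chooses the same $S_t$, which does not contain $j_{t+1}$. Hence $\delta_{t+1}\le\delta_t+K/(p-t)$, and
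\[
P_{R+1}\big(S_R\cap\{j_{R+1},j_{R+2}\}\ne\emptyset\big)\le\frac{(R+1)K}{p-R-1}\le\frac12 .
\]
The coupled outputs under $P_{R+1}$ and $P_{R+2}$ therefore coincide with probability at least $1/2$. The two coefficient vectors are $bq^{R+1}$ apart. So in one of the two models the error is at least $bq^{R+1}/2$ with probability at least $1/4$.

\smallskip\noindent{\it Part (ii).}
Let $k=\lfloor\min(\kappa/4,p/s)\rfloor\ge2$ and $b=B/\sqrt s$. Then $K\le ks/64$. Form $s$ disjoint groups of $k$ indices and mark one index in each. Take $\Sigma_x$ and $\Sigma_w$ block diagonal. On a group with mark $j$, let
\[
\Sigma_x=2\alpha\{\mathbf 1\mathbf 1'+k(I-\be_j\be_j')\},\qquad\Sigma_w=2\alpha k\,\be_j\be_j',\qquad\beta_0=b\,\be_j,
\]
where $\mathbf 1$ is the vector of ones. On the remaining indices let $\Sigma_x=\alpha I$, $\Sigma_w=0$ and $\beta_0=0$. For $v\in\mathbb R^k$ we have $v_j^2\le2(\mathbf 1'v)^2+2(k-1)\sum_{l\ne j}v_l^2$. It follows that the spectrum of $\Sigma_x$ lies in $[\alpha,4\alpha k]$, and the model is in $\cP$.

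Fix a group $G$ and the marks of the other groups. Let $P^j$ be the model with mark $j\in G$. Define a reference model $P^0$ by taking, on $G$,
\[
\Sigma_x=2\alpha(\mathbf 1\mathbf 1'+kI),\qquad\Sigma_w=0,\qquad\beta_0=b\mathbf 1/(2k),
\]
and by raising the variance of $\varepsilon_i$ to $\sigma^2+\alpha b^2$. In both models $\Sigma_x\beta_0=2\alpha b\mathbf 1$ on $G$. The contributions of $G$ to $\beta_0'\Sigma_x\beta_0$ are $2\alpha b^2$ and $\alpha b^2$. So Lemma \ref{couple} applies to $P^j$ and $P^0$ with $J=\{j\}$.

Call $G$ {\it cheap} if $|S_R\cap G|\le k/8$, and {\it solved} if $\|\check\beta_G-\beta_{0G}\|<b/\sqrt2$. Let $E_j$ be the event that $j$ is calibrated in a round $t$ with $|S_t\cap G|\le k/8$. Let $\bar E_j$ be the event that $j\notin S_R$ and $\|\check\beta_G-b\be_j\|<b/\sqrt2$. By the coupling, each has the same probability under $P^j$ as under $P^0$. At most $k/8$ of the $E_j$, and at most one of the $\bar E_j$, can occur together. Hence
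\[
\frac1k\sum_{j\in G}P^j(G\mbox{ is cheap and solved})\le\frac1k\sum_{j\in G}\{P^0(E_j)+P^0(\bar E_j)\}\le\frac18+\frac1k\le\frac58 .
\]
Now draw all marks independently and uniformly. At most $8K/k\le s/8$ groups are not cheap, so the expected number of unsolved groups is at least $s/4$. As this number is at most $s$, it is at least $s/8$ with probability at least $1/7$. On that event $\|\check\beta-\beta_0\|^2\ge(s/8)b^2/2=B^2/16$.

\smallskip\noindent{\it Part (iii).}
Use the models $P_2$ of part (i) with $j_1=1$ and $j_2=j\in\{2,\dots,p\}$, and again put $b=B\sqrt{1-q^2}$. The law of $(y,Z)$ does not depend on $j$, and the disclosed block is $dI$ as long as $j\notin S_t$. Let $S^\circ$ and $\check\beta^\circ$ be the final set and the output when every request is answered by $dI$. In model $j$ the actual output is $\check\beta^\circ$ unless $j\in S^\circ$. At most one of the $p-1$ coefficient vectors is within $bq/2$ of $\check\beta^\circ$. So the probability of an error below $bq/2$, averaged over $j$, is at most $(K+1)/(p-1)\le1/2$.\eop

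\pf{Theorem \ref{mm}}
In this proof $c$, $C$ and $D_0$ depend only on $\alpha$ and $\phi$.

\smallskip\noindent{\it Upper bound.}
The zero estimator has risk at most $B$. Let $D=m/L(s)$. If $D\le D_0$, then $B\le\sqrt{D_0}\,\Psi$ and we are done. So let $D>D_0\ge e^2$. Over $\cP$ we may take $\sigma_x=\sigma_w=2\sqrt\phi$ and $\sigma_\varepsilon=2\sigma$, whence $\nu\sqrt{L(s)}\le C\Psi$. Run Algorithm 1 with
\[
\tau=\max\{528\kappa s/K,\ 1/\log D\}\le\tfrac12,\qquad\lambda=c_1\nu\sqrt{\log(ep/s)},
\]
and with the budget $K'=\lceil528\kappa s/\tau\rceil\le K$. Since $L(K')\le CL(s)\log D$ and $D\le m$, for large $D_0$ condition (\ref{cond}) holds for all $u\le u^*=cm/\log^4m$. For these $u$, Theorem \ref{main} gives
\[
P\Big(\|\hat\beta-\beta_0\|>C\{\Psi+\nu\sqrt u+Bq^{(1-\tau)R}\}\Big)\le12e^{-u}.
\]
Project $\hat\beta$ onto the ball of radius $B$. This does not increase the error and bounds it by $2B$. Integration over $u$ bounds the risk by $C\{\Psi+Bq^{(1-\tau)R}\}+24Be^{-u^*}$, and $Be^{-u^*}\le CB/\sqrt m\le C\Psi$. If $\tau=528\kappa s/K$, this is the claim. If $\tau=1/\log D$, let $x=\max(q^R,D^{-1/2})$. Then $q^{(1-\tau)R}\le x^{1-\tau}\le xD^{\tau/2}=x\sqrt e$, and the claim follows from $BD^{-1/2}\le\Psi$.

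\smallskip\noindent{\it Lower bound.}
Theorem \ref{low}(i) gives $\cR(K,R)\ge cBq^R$. For the other terms we disclose the replicates of all covariates.

By Lemma 4.10 of Massart (2007), for $N\ge4k$ there is a family of binary vectors of length $N$ and weight $k$, with pairwise Hamming distances above $k/2$, whose cardinality has logarithm at least $0.233\,k\log(N/k)$. Take $N=p-1$ and $k=s-1\ge2$, and note that $p\ge10^4s$. We obtain a set $\Omega$ of unit vectors orthogonal to $\be_1$, each with $s-1$ equal nonzero entries, at pairwise distances at least $1/\sqrt2$, with $\log|\Omega|\ge\max\{4,cL(s)\}$. Suppose that laws indexed by $\Omega$ all have Kullback--Leibler divergence at most $\frac14\log|\Omega|$ from one fixed law. Then, by Fano's inequality, every test between them errs with average probability at least $1/2$.

First take $\Sigma_x=\Sigma_w=\alpha I$ and $\beta_0=tv$ for $v\in\Omega$. Even if $x_i$ is observed, the divergence from the model with $t=0$ is $n\alpha t^2/(2\sigma^2)$. The choice $t=c\min\{B,\sigma\sqrt{L(s)/n}\}$ gives a lower bound of this order.

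Next let $0\le t\le1/4$ and, for $v\in\Omega$, take
\[
\Sigma_x=d\{I+t(\be_1v'+v\be_1')\}^{-1},\qquad\Sigma_w=2dI-\Sigma_x,\qquad\beta_0=\tfrac B2(\be_1+tv).
\]
The eigenvalues of $\Sigma_x$ are $d$ and $d/(1\pm t)$. They lie in $[\alpha,\phi]$ because $\kappa\ge2$, so these models are in $\cP$. Neither $\gamma=\Sigma_x\beta_0=dB\be_1/2$ nor $\operatorname{Var}(y_1)=dB^2/4+\sigma^2$ depends on $(t,v)$. The law of $(y_i,z_i)$ is therefore fixed, and the units $i>m$ contribute no divergence.

For $i\le m$, the vector $(z_i-z_i^*)/\sqrt2$ is $N(0,2dI-\Sigma_x)$ and is independent of $(y_i,z_i+z_i^*)$. Given $y_i$, the vector $(z_i+z_i^*)/\sqrt2$ has a mean free of $(t,v)$ and covariance $2dI+\Sigma_x-2\gamma\gamma'/\operatorname{Var}(y_1)$. At $t=0$ both covariances are at least $dI$. Each is perturbed by $\pm(\Sigma_x-dI)$, which has rank at most two and norm at most $4dt/3$. For Gaussian laws with equal means and covariances $\Sigma+E$ and $\Sigma$, the divergence is $\frac12\sum_l\{\ell_l-\log(1+\ell_l)\}$, where the $\ell_l$ are the eigenvalues of $\Sigma^{-1/2}E\Sigma^{-1/2}$. This is at most $\frac12\sum_l\ell_l^2$ when all $|\ell_l|\le1/3$. The total divergence from the model with $t=0$ is thus at most $4mt^2$. The choice $t=c\min\{1,\sqrt{L(s)/m}\}$ gives a lower bound of order $Bt$.

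The largest of the three lower bounds is at least $c\min\{B,\Psi+Bq^R\}$. Finally, if $K\ge sR$, then $q^{-528\kappa sR/K}\le q^{-528\kappa}$, so the upper and lower bounds have the same order.\eop

\section*{References}
\begin{enumerate}
\item Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. {\it Proc. 39th Int. Conf. Mach. Learn.}
\item Belloni, A., Rosenbaum, M. and Tsybakov, A.B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. {\it J. R. Stat. Soc. Ser. B}, {\bf 79}, 939--956.
\item Carroll, R.J., Ruppert, D., Stefanski, L.A. and Crainiceanu, C. (2006). {\it Measurement Error in Nonlinear Models: A Modern Perspective}. Chapman \& Hall.
\item Chen, Y. and Caramanis, C. (2012). Orthogonal matching pursuit with noisy and missing data: low and high dimensional results. arXiv:1206.0823.
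\item Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. {\it Ann. Statist.}, {\bf 45}, 2400--2426.
\item Fuller, W.A. (1987). {\it Measurement Error Models}. Wiley.
\item Kaul, A., Koul, H.L., Chawla, A. and Lahiri, S.N. (2016). Two stage non-penalized corrected least squares for high dimensional linear models with measurement error or missing covariates. arXiv:1605.03154.
\item Lin, Q. and Xiao, L. (2015). An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. {\it Comput. Optim. Appl.}, {\bf 60}, 633--674.
\item Liu, H. and Barber, R.F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. {\it Inf. Inference}, {\bf 9}, 899--933.
\item Loh, P. and Wainwright, M.J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.}, {\bf 40}, 1637--1664.
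\item Loh, P. and Wainwright, M.J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Ann. Statist.}, {\bf 45}, 2455--2482.
\item Massart, P. (2007). {\it Concentration Inequalities and Model Selection}. Springer.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
\item Nesterov, Y. (2004). {\it Introductory Lectures on Convex Optimization}. Kluwer.
\item Nghiem, L.H., Hui, F.K.C., M\"uller, S. and Welsh, A.H. (2021). Screening methods for linear errors-in-variables models in high dimensions. arXiv:2104.09812.
\item Polyak, B.T. (1964). Some methods of speeding up the convergence of iteration methods. {\it USSR Comput. Math. Math. Phys.}, {\bf 4}, 1--17.
\item Risebrow, B.M. and Berrett, T.B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
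\item Tao, T., Pan, S. and Bi, S. (2018). Calibrated zero-norm regularized LS estimator for high-dimensional error-in-variables regression. arXiv:1804.09312.
\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. {\it J. Multivariate Anal.}, {\bf 174}, 104526.
\item Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. {\it Adv. Neural Inf. Process. Syst.}, {\bf 29}.
\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Ann. Statist.}, {\bf 38}, 894--942.
\item Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. {\it IEEE Trans. Inform. Theory}, {\bf 57}, 6215--6221.
\end{enumerate}

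\end{document}
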